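\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\SharpP}{\ensuremath{\mathsf{\#P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xs}{\mathbf{X}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\as}{\mathbf{a}}
\newcommand{\ws}{\mathbf{w}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Why Are Expected Predictions Hard?\\
A Short Proof for Logistic Regression with Missing Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression and naive Bayes are each easy to evaluate, yet Khosravi,
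Liang, Choi and Van den Broeck showed that averaging the first over the second
is \NP-hard. We give a proof of a few lines, directly from Subset Sum. Two steep
classifiers that differ only in their bias nearly agree on every input except
the solutions of a linear equation, so the difference of their expectations
reveals whether a solution exists. Earlier proofs need either a specially built
distribution or a symmetry of the uniform one. Ours considers one input at a
time and needs neither. It therefore also proves hardness for every family of
distributions that gives each input probability at least
$2^{-\mathrm{poly}(n)}$, and it recovers the known \SharpP-hardness for the
uniform distribution.
\end{abstract}

\section{Introduction}

A deployed classifier must often answer before all of its inputs have been
measured. \citet{khosravi2019} proposed to answer with the \emph{expected
prediction}: the output of the classifier, averaged over the missing features.
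Their Theorem~1 says that this average is \NP-hard to compute even when the
classifier is a logistic regression and the features follow a naive Bayes
distribution.

Their proof starts from the hardness of the same-decision probability in naive
Bayes models \citep{chen2013}. It converts such a model into a logistic
regression and lets the weights tend to infinity. The simplest proof we know of
is due to \citet{vandenbroeck2021}, who show \SharpP-hardness for the uniform
distribution. They encode number partitioning in one steep classifier. Many
non-solutions contribute heavily to its expectation, and these contributions are
accounted for by pairing each assignment with its complement.

We avoid that accounting by subtracting two classifiers. Each non-solution then
cancels against itself, so no relation between different assignments is needed.
The proof uses the \NP-completeness of Subset Sum, the monotonicity of the
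sigmoid, and the value of the sigmoid at two points. Steepening a sigmoid and
subtracting adjacent thresholds are both known devices, which we credit in
Section~\ref{sec:related}. Our contribution is to show that together they are
the whole proof, and that this proof does not depend on the shape of the
distribution.

\section{Hardness of the Expected Prediction Task}\label{sec:hardness}

This section defines the task and then proves the theorem in full.

The features $\Xs=(X_1,\dots,X_n)$ are binary, and $\xs\in\{0,1\}^n$ is an
assignment to them. A \emph{logistic regression} is a function
$\F(\xs)=\sigma(w_0+\ws\cdot\xs)$, where $\sigma(z)=1/(1+e^{-z})$. We call $w_0$
the bias and $w_0+\ws\cdot\xs$ the score. A \emph{naive Bayes distribution} has
the form $P(\xs)=\sum_c P(c)\prod_i P(x_i\mid c)$, where $c$ ranges over the
values of a binary class variable. Setting all its parameters to $1/2$ gives the
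uniform distribution. For a hardness result, it is enough to treat the case in
which every feature is missing.

\begin{definition}
The \emph{expected prediction} of $\F$ under $P$ is
\[
  E_{\F,P}=\sum_{\xs\in\{0,1\}^n}P(\xs)\,\F(\xs).
\]
\end{definition}

Weights and parameters are rationals written in binary. Since $E_{\F,P}$ is
usually irrational, we only ask an algorithm to return it to within $2^{-m}$,
with $m$ given in unary. Hardness of this task implies hardness of any more
precise evaluation. As usual for numerical problems, reductions are
polynomial-time Turing reductions; Corollary~\ref{cor:one} gives the many-one
form.

We reduce from \emph{Subset Sum}: given $\as\in\mathbb{Z}^n$ and
$b\in\mathbb{Z}$ in binary, decide whether $\as\cdot\xs=b$ for some
$\xs\in\{0,1\}^n$. This problem is \NP-complete \citep[where it is called
Knapsack]{karp1972}. For an instance $(\as,b)$ and a positive integer $m$,
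define two logistic regressions
\begin{equation}\label{eq:pair}
  \F_{\pm}(\xs)=\sigma\bigl(2m(\as\cdot\xs-b)\pm m\bigr).
\end{equation}

\begin{example}
For the equation $x_1+2x_2=2$ and $m=5$, the predictions are as follows, to
three decimals. The two classifiers are far apart only at the solution.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$x_1$ & $x_2$ & $\F_+$ & $\F_-$ & $\F_+-\F_-$\\
\midrule
0 & 0 & 0.000 & 0.000 & 0.000\\
1 & 0 & 0.007 & 0.000 & 0.007\\
0 & 1 & 0.993 & 0.007 & \textbf{0.987}\\
1 & 1 & 1.000 & 0.993 & 0.007\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

The same pattern holds for every instance.

\begin{proposition}\label{prop:diff}
For every distribution $P$ on $\{0,1\}^n$,
\[
  \bigl|E_{\F_+,P}-E_{\F_-,P}-P(\as\cdot\Xs=b)\bigr|<2\cdot 2^{-m}.
\]
\end{proposition}
\begin{proof}
Let $\varepsilon=\sigma(-m)=1-\sigma(m)=1/(1+e^m)<2^{-m}$. If $\as\cdot\xs=b$,
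then $\F_+(\xs)-\F_-(\xs)=1-2\varepsilon$. Otherwise $|\as\cdot\xs-b|\ge1$, so
the two scores are both at least $m$ or both at most $-m$. The two predictions
then both lie in $[1-\varepsilon,1]$ or both in $[0,\varepsilon]$, and differ by
at most $\varepsilon$. Now average over $\xs\sim P$.
\end{proof}

\begin{theorem}[\citealp{khosravi2019}]\label{thm:main}
Given a logistic regression $\F$ and a naive Bayes distribution $P$, it is
\NP-hard to compute $E_{\F,P}$.
\end{theorem}
\begin{proof}
Given $(\as,b)$, let $P$ be uniform and let $m=n+3$. The weights of $\F_\pm$ are
integers of polynomial length. Compute $E_{\F_+,P}$ and $E_{\F_-,P}$ to within
$2^{-m}$, and let $D$ be the first result minus the second. By
Proposition~\ref{prop:diff},
\begin{equation}\label{eq:D}
  \bigl|D-P(\as\cdot\Xs=b)\bigr|<4\cdot2^{-m}=2^{-n-1}.
\end{equation}
The probability here is $0$ if the instance has no solution, and at least
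$2^{-n}$ otherwise. Hence a solution exists if and only if $D>2^{-n-1}$.
\end{proof}

The proof also covers classifiers that output the label $0$ or $1$ according to
the sign of the score: take $\varepsilon=0$ in Proposition~\ref{prop:diff}.

\section{Stronger Forms of Hardness}\label{sec:stronger}

The proof of Theorem~\ref{thm:main} is now complete. This section shows that the
short argument gives a new strengthening, and that it retains the conclusions of
the earlier ones.\footnote{The three corollaries are proved in
Appendix~\ref{sec:proofs}.}

We used uniformity only to ensure that a solution has probability at least
$2^{-n}$. Any comparable lower bound will do, so the distribution can be fixed
before the instance is chosen.

\begin{corollary}\label{cor:every}
Fix a polynomial $q$ with nonnegative integer coefficients. For each $n$, fix
any distribution $P_n$ on $\{0,1\}^n$ such that $P_n(\xs)\ge2^{-q(n)}$ for all
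$\xs$. Given a logistic regression $\F$ on $n$ features, it is \NP-hard to
compute $E_{\F,P_n}$.
\end{corollary}

For example, a naive Bayes model whose conditional probabilities all lie in
$[2^{-r},1-2^{-r}]$ has $P(\xs)\ge2^{-rn}$. Thus \emph{every} family of such
models, one for each $n$ and with $r$ polynomial in $n$, is hard.

Under the uniform distribution, the same two expectations also count the
solutions.

\begin{corollary}[\citealp{vandenbroeck2021}]\label{cor:count}
Given a logistic regression $\F$, it is \SharpP-hard to compute $E_{\F,P}$ for
uniform $P$.
\end{corollary}

Our reduction asks for two expectations, whereas the earlier ones ask for one.
If a single query is wanted, one extra feature merges the two classifiers.

\begin{corollary}\label{cor:one}
Given a logistic regression $\G$ and a rational $p$, deciding whether
$E_{\G,P}>p$ for uniform $P$ is \NP-hard under many-one reductions. Moreover,
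Corollary~\ref{cor:count} holds with a single query.
\end{corollary}

\section{Related Work}\label{sec:related}

The closest work falls into two groups. The first concerns expectations of
logistic regression. The idea of scaling the weights until the sigmoid acts as a
threshold comes from \citet{khosravi2019}. The combinatorial part of their proof
lies in the theorem of \citet{chen2013}, which encodes the hard instance in the
naive Bayes parameters. We need neither that theorem, nor the conversion from
naive Bayes to logistic regression, nor a limit.

\citet[Theorem~5 and Appendix~C]{vandenbroeck2021} move the instance into the
weights. They use an explicit scale and place the threshold halfway between two
integers, and each classifier in Equation~\eqref{eq:pair} has this form. They
then pair each subset with its complement, bound the sum of the two predictions
for balanced and for unbalanced pairs, and solve the resulting inequalities for
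the number of partitions. The pairing needs two symmetries: the target must be
half of the total weight, and complementary assignments must be equally likely.
Proposition~\ref{prop:diff} replaces the pairing and the recovery of the count
by one pointwise comparison, and it needs neither symmetry. This is why it
yields Corollary~\ref{cor:every}. We use complements only for the optional
Corollary~\ref{cor:one}.

The second group concerns linear threshold functions. It is a standard fact that
the number of Subset Sum solutions is the difference of two knapsack counts with
adjacent capacities. \citet{barcelo2020} use this fact in proving that counting
the positive completions of a perceptron is \SharpP-hard, and
Proposition~\ref{prop:diff} is its analogue for the sigmoid. A similar
difference underlies the hardness of power indices in weighted voting games
\citep{prasad1990,matsui2001}. \citet{marzouk2025} reduce the dummy player
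problem for such games to baseline SHAP scores of sigmoid networks, so they too
apply this kind of difference to a sigmoid, for a different query.

\section{Conclusion \& Future Work}

The difference of two logistic regressions can test a linear equation, and this
alone makes their expectations hard to compute. The distribution only has to
give each assignment a probability that is visible at polynomial precision. Some
condition of this kind is necessary, since a short, explicitly listed support
can be enumerated. It would be interesting to classify the distributions that
lie between these two cases.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Corollary~\ref{cor:every}}

Repeat the proof of Theorem~\ref{thm:main} with $P=P_n$ and $m=q(n)+3$. Then $D$
differs from $P_n(\as\cdot\Xs=b)$ by less than $4\cdot 2^{-m}=2^{-q(n)-1}$. This
probability is $0$ if there is no solution, and at least $2^{-q(n)}$ otherwise.
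Hence a solution exists if and only if $D>2^{-q(n)-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:count}}

Let $N$ be the number of solutions of $\as\cdot\xs=b$. Equation~\eqref{eq:D}
says that $|2^nD-N|<1/2$, so rounding $2^nD$ gives $N$.

Computing $N$ is well known to be \SharpP-hard, and we recall the standard digit
encoding. Counting the perfect matchings of a bipartite graph is \SharpP-hard
\citep{valiant1979}. Given such a graph with vertices $0,\dots,k-1$ and $n\ge1$
edges, put $a_i=(n+1)^u+(n+1)^v$ if the $i$th edge is $\{u,v\}$, and put
$b=\sum_{u=0}^{k-1}(n+1)^u$. No degree exceeds $n$, so digit $u$ of
$\as\cdot\xs$ in base $n+1$ is the number of edges selected by $\xs$ that meet
$u$. The solutions are therefore exactly the perfect matchings. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

Let $m=n+3$ and $A=\sum_i a_i$, and let $N$ be as above. Add a binary feature
$y$ and define the logistic regression
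\[
  \G(\xs,y)=\sigma\bigl(2m(\as\cdot\xs-b-(A-2b)y)+m\bigr).
\]
Then $\G(\xs,0)=\F_+(\xs)$. The complement $\bar{\xs}$ of $\xs$ satisfies
$\as\cdot\bar{\xs}=A-\as\cdot\xs$, so
\[
  \G(\bar{\xs},1)=\sigma\bigl(-2m(\as\cdot\xs-b)+m\bigr)=1-\F_-(\xs).
\]
Writing $U_n$ for the uniform distribution on $n$ features, we obtain
\[
  E_{\G,U_{n+1}}=\tfrac12+\tfrac12\bigl(E_{\F_+,U_n}-E_{\F_-,U_n}\bigr).
\]
By Proposition~\ref{prop:diff}, this differs from $\frac12+N2^{-n-1}$ by less
than $2^{-n-3}$. Hence $N\ge1$ if and only if
$E_{\G,U_{n+1}}>\frac12+2^{-n-2}$. Moreover, if $\hat E$ is within $2^{-n-3}$ of
$E_{\G,U_{n+1}}$, then $|2^{n+1}(\hat E-\frac12)-N|<\frac12$, so one query
determines $N$. \qed

\begin{thebibliography}{9}

\bibitem[Barcel\'o et~al.(2020)]{barcelo2020}
P.~Barcel\'o, M.~Monet, J.~P\'erez, and B.~Subercaseaux.
Model interpretability through the lens of computational complexity.
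In \emph{NeurIPS}, 2020. arXiv:2010.12265.

\bibitem[Chen et~al.(2013)]{chen2013}
S.~Chen, A.~Choi, and A.~Darwiche.
An exact algorithm for computing the same-decision probability.
In \emph{IJCAI}, 2013.

\bibitem[Karp(1972)]{karp1972}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Khosravi et~al.(2019)]{khosravi2019}
P.~Khosravi, Y.~Liang, Y.~Choi, and G.~Van den Broeck.
What to expect of classifiers? Reasoning about logistic regression with missing
features.
In \emph{IJCAI}, 2019. arXiv:1903.01620.

\bibitem[Marzouk et~al.(2025)]{marzouk2025}
R.~Marzouk, S.~Bassan, G.~Katz, and C.~de la Higuera.
On the computational tractability of the (many) Shapley values.
In \emph{AISTATS}, 2025. arXiv:2502.12295.

\bibitem[Matsui and Matsui(2001)]{matsui2001}
Y.~Matsui and T.~Matsui.
NP-completeness for calculating power indices of weighted majority games.
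\emph{Theoretical Computer Science}, 263:305--310, 2001.

\bibitem[Prasad and Kelly(1990)]{prasad1990}
K.~Prasad and J.~S. Kelly.
NP-completeness of some problems concerning voting games.
\emph{International Journal of Game Theory}, 19:1--9, 1990.

\bibitem[Valiant(1979)]{valiant1979}
L.~G. Valiant.
The complexity of computing the permanent.
\emph{Theoretical Computer Science}, 8:189--201, 1979.

\bibitem[Van den Broeck et~al.(2021)]{vandenbroeck2021}
G.~Van den Broeck, A.~Lykov, M.~Schleich, and D.~Suciu.
On the tractability of SHAP explanations.
In \emph{AAAI}, 2021. Version with appendices: arXiv:2009.08634.

\end{thebibliography}

\end{document}
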